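# The Exact Cost of Time Zones for Large Minimum Variance Portfolios under Brownian Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum variance allocation among $p$ assets whose prices are recorded for $T$ days at different, known closing times. Log-prices follow a driftless Brownian motion, and no sparsity is imposed on its covariance matrix. Suppose that $p\to\infty$, $p/T\to0$, and the ratio of the average variance to the smallest eigenvalue is bounded; a weaker condition suffices. We determine exactly the asymptotic efficiency that is attainable in the local minimax sense. It is a weighted average of $(\sqrt{1+x^2}-x)^2$ over the eigenvalues $x$ of $(p/T)H$, where $H$ is an explicit matrix of return horizons. One data-driven rule attains it for any configuration of closing times. It follows that $T\gg p^{3/2}$ days suffice for full efficiency. That many are necessary in an example with two markets, one factor, and unknown idiosyncratic covariances of size at most $(\log p)/p$. Synchronized data require only $T\gg p$.

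**Key words:** High-dimensionality, international financial market, minimax efficiency, non-synchronized trading, precision matrix, random matrix.

## 1 Introduction

Portfolio allocation is a main application of large volatility matrix estimation, and the minimum variance portfolio is its standard test (Fan, Li and Yu, 2012; Fan, Liao and Mincheva, 2013). For synchronized Gaussian returns there is a simple benchmark. The ratio of the smallest possible variance to the variance of the sample-based portfolio is about $1-p/T$, whatever the covariance matrix (Pafka and Kondor, 2003; see also El Karoui, 2010). Thus $T\gg p$ days always suffice.

International markets close at different times, so their daily returns are not synchronized. Remedies include lead and lag corrections (Scholes and Williams, 1977; Hayashi and Yoshida, 2005), time series models (Burns, Engle and Mezrich, 1998), and weekly returns. Choi and Kim (2023) proposed Structured-POET, which uses daily returns within continents and longer returns between them. They give upper bounds on its error and apply it to minimum variance allocation. To limit the loss of information, they set idiosyncratic covariances between continents to zero, and they leave open how to treat the resulting specification error together with the estimation error. This raises a basic question: if no covariance is assumed away, how good can an estimated global portfolio be?

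Existing optimality theory does not answer it. Efficiency bounds for asynchronous data concern a fixed dimension (Bibinger et al., 2014; Ogihara, 2015; Holtz, 2018). Minimax results in high dimension give rates under sparsity (Tao, Wang and Zhou, 2013). Portfolio guarantees use exposure constraints or sparse precision matrices (Fan, Li and Yu, 2012; Cai et al., 2020). Random matrix results describe the spectrum of particular estimators (Chakrabarti and Sen, 2022).

This paper answers the question for driftless Brownian log-prices with known closing times. The covariance matrix $\Sigma$ and the closing times determine a horizon matrix $H$. Under the conditions in the abstract, the best attainable efficiency, in the local minimax sense, is
$$u'\Big\{\sqrt{I+(pH/T)^2}-pH/T\Big\}^2u+o(1),\qquad u=\Sigma^{-1/2}\mathbf 1/|\Sigma^{-1/2}\mathbf 1|.$$
We construct a rule that attains this value and prove that no rule exceeds it uniformly around any given $\Sigma$ of this kind. A pervasive global factor creates horizons of order $\sqrt p$, which moves the critical sample size from $p$ to $p^{3/2}$. A companion theorem shows that the general condition under which we prove the formula is precisely the condition for consistent estimation of $\Sigma^{-1}$ in relative Frobenius norm.

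The proofs borrow pre-averaging from Jacod et al. (2009) and weighted sine statistics from Reiss (2011) and Bibinger et al. (2014). A matrix square root like $H$ appears in the latter's fixed-dimensional bound for microstructure noise. Combining a Gaussian prior with the Marchenko–Pastur law follows Dicker (2016). The additional difficulty here is that the noise created by time zones depends on $\Sigma$ and therefore carries information about it. We show that this information is negligible along a least favorable family, uniformly over closing times.

Section 2 gives the model and the procedure, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model Setup and Estimation Procedure

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and elementwise norms. For a function $g$, $\|g\|$ is its $L^2$ norm and $\dot g$ its derivative. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $A\asymp B$ means $cB\preceq A\preceq CB$. Positive constants $c,C$ are absolute unless stated otherwise.

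### 2.1 Staggered Closing Times

Let $X$ be a $p$-dimensional driftless Brownian motion with positive definite covariance matrix $\Sigma$ per day. Asset $i$ has a known closing time $\delta_i\in[0,1)$. We observe
$$y_{it}=X_i(t+\delta_i)-X_i(t-1+\delta_i),\qquad i\le p,\quad t=1,\dots,T.\tag{2.1}$$
The covariance per day of $d$-day returns is
$$\Sigma^{(d)}_{ij}=\Sigma_{ij}(1-|\delta_i-\delta_j|/d).\tag{2.2}$$
Hence the Lipschitz condition of Choi and Kim (2023) holds with exponent one.

Given a known vector $\mu\ne0$, the efficiency of a portfolio $w\neq0$ is
$$\mathcal E(w;\Sigma)=\frac{(\mu'w)^2}{(w'\Sigma w)(\mu'\Sigma^{-1}\mu)}\in[0,1].$$
For $\mu=\mathbf 1$, this is the minimum variance divided by the variance of $w/(\mathbf 1'w)$. If $\mu$ is a given vector of risk premia, it is the fraction of the maximal squared Sharpe ratio that $w$ earns.

Define a linear map $\mathcal N$ on matrices by
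$$\mathcal N(A)_{ij}=A_{ij}\Big\{\tfrac1{12}-\tfrac12|\delta_i-\delta_j|(1-|\delta_i-\delta_j|)\Big\}.$$
It preserves positive semidefiniteness by (A.1) below. Put
$$N=\mathcal N(\Sigma),\qquad \Gamma=\Sigma+N,\qquad H=(\Sigma^{-1/2}\Gamma\Sigma^{-1/2})^{1/2}.$$
Lemma A.1 shows that, at long horizons, staggering acts like independent price noise with covariance $N$. We call the eigenvalues $h_1\ge\dots\ge h_p\ge1$ of $H$ the *horizons*. The portfolio corresponding to the $i$th eigenvector must be averaged over about $h_i$ days before its own risk dominates that noise.

Let $\gamma=p/T$, $u=\Sigma^{-1/2}\mu/|\Sigma^{-1/2}\mu|$, and
$$\psi(x)=(\sqrt{1+x^2}-x)^2,\qquad \mathcal E^*(\Sigma)=u'\psi(\gamma H)u,\qquad \rho(\Sigma)=\frac1p\sum_{i=1}^p\min(1,\gamma h_i).$$
Let $\mathrm{sc}(dt)=\frac2\pi\sqrt{1-t^2}\,dt$ be the semicircle law on $[-1,1]$. Since $\int(t^2+x^2)^{-1}\mathrm{sc}(dt)=2(\sqrt{1+x^2}-x)/x$, we have $\psi(x)=\int(1+x^2/t^2)^{-1}\mathrm{sc}(dt)$. Therefore
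$$\mathcal E^*(\Sigma)=\frac1{\mu'\Sigma^{-1}\mu}\int\mu'\Big(\Sigma+\frac{\gamma^2}{t^2}\Gamma\Big)^{-1}\mu\ \mathrm{sc}(dt).\tag{2.3}$$

### 2.2 Horizon-Matched Hedging Procedure

For a Lipschitz function $g$ vanishing outside $[1,T]$, define $Z(g)\in\mathbb R^p$ by
$$Z(g)_i=\sum_t g(t+\delta_i-\tfrac12)\,y_{it}.$$
Let $\varphi_{n,d}(s)=(1-|s-n|/d)_+$ for integers $n$ and $d\ge1$. Given an interval $\mathcal I\subset[0,T]$ with integer endpoints, cut from it as many consecutive blocks $[n-4d,n+4d]$ as possible. Let $S_d(\mathcal I)$ be the average over these blocks of $\frac3{2d}Z(\varphi_{n,d})Z(\varphi_{n,d})'$.

Let $K$ and $d_0$ be the absolute constants of Lemma A.2, and put $d_*=\lfloor|\mathcal I|/(Kp)\rfloor$. The *pilot on $\mathcal I$* is a matrix $V=(v_1,\dots,v_p)$ with
$$V'S_{d_*}(\mathcal I)V=I,\qquad V'S_{d_0}(\mathcal I)V=\operatorname{diag}(\tilde h_1^2,\dots,\tilde h_p^2),\qquad \tilde h_1\ge\dots\ge\tilde h_p\ge0.$$

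Fix an integer $m\ge4$. Split $[0,T]$ into consecutive intervals $\mathcal I_1,\mathcal I_2,\mathcal I_3$ with $|\mathcal I_1|=|\mathcal I_3|=\lfloor T/m\rfloor$.

1. *Find the short-horizon portfolios.* Compute the pilot on $\mathcal I_1$. Let $r$ be the smallest $i\ge1$ with $\gamma\tilde h_{i+1}\le i/p$, and let $\mathcal F=\operatorname{span}(v_{r+1},\dots,v_p)$.

2. *Hedge the others at every horizon.* Write $\mathcal I_2=[t_0-1,t_0+L+1]$. For $j\le J=mp$, let $\lambda_j=\pi j/L$, and let $g_j(s)=\sqrt{2/L}\sin\{\lambda_j(s-t_0)\}$ on $[t_0,t_0+L]$ and zero elsewhere. Put
$$Q_x=\sum_{j\le J}\frac{Z(g_j)Z(g_j)'}{1+x^2\lambda_j^2/\gamma^2}.$$
For $i\le r$ and $x\in\{1/m,2/m,\dots,m\}$, let $v_{i,x}$ minimize $w'Q_xw$ over $v_i+\mathcal F$. Let $w_0$ minimize $w'Q_0w/J-2\mu'w$ over $\mathcal F$.

3. *Combine.* Let $\mathcal V$ be the span of $w_0$ and all $v_{i,x}$, and let $d=\lceil m^2/\gamma\rceil$. The portfolio $\widehat w_m$ maximizes $(\mu'w)^2/w'S_d(\mathcal I_3)w$ over $\mathcal V$.

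If a step is undefined, set $\widehat w_m=\mu$.

**Remark 2.1.** Structured-POET uses two horizons and assigns them by geography. Here the horizons belong to portfolios and are learned from the data. No number of factors is selected.

## 3 Asymptotic Properties

We let $T$, $\Sigma$, $\mu$ and the closing times depend on $p$.

**Assumption 3.1.** Model (2.1) holds, $p\to\infty$, and $\rho(\Sigma)\to0$.

**Remark 3.1.** The assumption implies $\gamma\to0$. Conversely, suppose that for some fixed $C_0$,
$$\operatorname{tr}(\Sigma)/p\le C_0\,\lambda_{\min}(\Sigma).\tag{3.1}$$
Since $\operatorname{tr}\Gamma=\frac{13}{12}\operatorname{tr}\Sigma$, we get
$$\textstyle\sum_i h_i^2=\operatorname{tr}(\Sigma^{-1}\Gamma)\le2C_0p,\qquad \rho(\Sigma)\le\sqrt{2C_0}\,\gamma.\tag{3.2}$$
So under (3.1), $\rho(\Sigma)\to0$ is equivalent to $p/T\to0$. This covers every global and national factor model with bounded variances and idiosyncratic eigenvalues bounded away from zero. The factors may have any number and strength, and every asset may have its own closing time.

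**Theorem 3.1.** *Suppose that Assumption 3.1 holds.*

*(i) There is a data-driven choice $\widehat m$, using no knowledge of $\Sigma$, such that*
$$\mathcal E(\widehat w_{\widehat m};\Sigma)\ge\mathcal E^*(\Sigma)-o_P(1).$$

*(ii) For each $\varepsilon\in(0,1)$ there are a constant $M$, depending only on $\varepsilon$, and nonempty sets $\mathcal C_p$ of matrices $\Sigma_*$ with*
$$M^{-1}\Sigma\preceq\Sigma_*\preceq M\Sigma,\qquad \sup_{\Sigma_*\in\mathcal C_p}|\mathcal E^*(\Sigma_*)-\mathcal E^*(\Sigma)|\to0,$$
*such that*
$$\sup_{\widehat w}\ \inf_{\Sigma_*\in\mathcal C_p}P_{\Sigma_*}\big\{\mathcal E(\widehat w;\Sigma_*)>\mathcal E^*(\Sigma)+\varepsilon\big\}\to0.$$
*The supremum is over all rules, including randomized rules that know $\Sigma$ and $\mathcal C_p$.*

**Remark 3.2.** On $\mathcal C_p$ we have $\rho(\Sigma_*)\le M\rho(\Sigma)$, so (i) holds uniformly there. Thus $\mathcal E^*(\Sigma)$ is the exact local minimax efficiency, with the radius $M$ growing after $p$, as usual for such statements. The thresholds defining $\widehat m$ are not explicit. A fixed $m$ gives (i) up to an error $\varepsilon_m$ that tends to zero with $1/m$.

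To see where $\psi$ comes from, note that a portfolio with horizon $h$ must be hedged against about $p$ others. Only about $T/h$ frequencies are informative for this regression. With $x=ph/T$, the best hedge inflates the portfolio's variance by $1/\psi(x)$. For example, $\psi(0.1)\approx0.82$ and $\psi(1)\approx0.17$.

For a concrete case, take $\mu=\mathbf 1$ and two markets of $p/2$ assets each, whose closing times differ by a fixed $\delta\in(0,1)$. Let $\Sigma=bb'+I$ with bounded loadings $b$. Suppose that the loadings in market $k$ have mean square one and fixed mean $\bar b_k$, with $\bar b_1\ne\bar b_2$. Put
$$\chi=\frac{(\bar b_1-\bar b_2)^2}{4-(\bar b_1+\bar b_2)^2}\in(0,1].$$

**Corollary 3.1.** *Let model (2.1) hold with $p\to\infty$ and $p/T\to0$.*

*(i) If (3.1) holds and $T/p^{3/2}\to\infty$, then $\mathcal E(\widehat w_{\widehat m};\Sigma)\to1$ in probability.*

*(ii) In the two-market example, if $p^{3/2}/T\to\tau\in[0,\infty]$, then*
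$$\mathcal E^*(\Sigma)\to1-\chi+\chi\,\psi\Big(\tfrac12\sqrt{\delta(1-\delta)}\,\tau\Big).$$
*Theorem 3.1(ii) holds with every $\Sigma_*$ of the form $bb'+\Sigma_u$, where $M^{-1}I\preceq\Sigma_u\preceq MI$ and $\|\Sigma_u-I\|_{\max}\le(\log p)/p$.*

Thus, when $p\ll T\ll p^{3/2}$, a fraction $\chi$ of the efficiency is lost in the minimax sense, even with known loadings. With synchronized data nothing would be lost. The covariances responsible are tiny but dense, so they lie outside the sparsity conditions used for POET-type estimators.

To compare with lower-frequency returns, suppose $\chi<1$. We show in Section A.5 that even the population minimum variance portfolio of $\Sigma^{(d)}$ is asymptotically efficient only if $d\gg p$. The sample covariance matrix of non-overlapping $d$-day returns is singular unless $T\ge dp$. Meeting both requirements takes $T\gg p^2$.

The last result explains Assumption 3.1. Let $\mathcal L(\widehat\Omega,\Sigma)=p^{-1}\|\Sigma^{1/2}\widehat\Omega\Sigma^{1/2}-I\|_F^2$.

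**Theorem 3.2.** *In model (2.1), there are absolute constants $c,C$ and an estimator $\widehat\Omega$ such that, for all $p$, $T$, $\Sigma$ and closing times,*
$$P_\Sigma\{\mathcal L(\widehat\Omega,\Sigma)\le C\rho(\Sigma)\}\ge0.99,$$
$$\inf_{\widetilde\Omega}\ \sup_{\Sigma/2\preceq\Sigma_*\preceq2\Sigma}P_{\Sigma_*}\{\mathcal L(\widetilde\Omega,\Sigma_*)\ge c\rho(\Sigma)\}\ge0.2.$$

So for $p\to\infty$, Theorem 3.1 applies exactly when the precision matrix can be estimated consistently in this loss, locally uniformly. Under (3.1) with $p\le T$, the rate is $p/T$, as for synchronized data. This matrix norm therefore does not reveal the loss in Corollary 3.1.

## 4 Conclusion

For Brownian prices with known closing times, we have found the exact local minimax efficiency of large portfolios whenever the precision matrix is consistently estimable. A sparse idiosyncratic structure, as in Structured-POET, does more than reduce variance: without some such restriction, $T\gg p^{3/2}$ days can be necessary. The lower bound carries over to any model that contains the matrices $\mathcal C_p$ with Brownian prices. We have not treated attainability under stochastic volatility or serial dependence, or the exact efficiency when $p/T$ does not vanish.

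## Appendix: Proofs

Write $[A]_B=\|B^{-1/2}AB^{-1/2}\|_F$, which decreases as $B$ increases. We use the following standard facts.

- **(F1)** Let $\Xi$ be $q\times J$ with independent standard normal entries. If $J\ge q$, its singular values are within $\sqrt q+t$ of $\sqrt J$ with probability at least $1-2e^{-t^2/2}$. For fixed $D$, $\|\Xi D\|\le\|D\|_F+\|D\|(\sqrt q+t)$ with probability at least $1-e^{-t^2/2}$. These are the Gordon and Chevet inequalities with Gaussian concentration (Vershynin, 2018).
- **(F2)** If $E$ is $q\times J$ and $w'Ev$ is centered sub-Gaussian with variance proxy $s^2$ for all unit $w,v$, then $\|E\|\le Cs\sqrt{q+J}$ with probability at least $1-e^{-3(q+J)}$. This is a union bound over $1/4$-nets.
- **(F3)** If $\xi$ is Gaussian with covariance $D$ and any mean, then $P(|\xi|^2<\operatorname{tr}D-t)\le\exp\{-t^2/(4\operatorname{tr}D^2)\}$ (Anderson, 1955; Laurent and Massart, 2000).
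- **(F4)** If $M^{-1}B\preceq A\preceq MB$, the Kullback–Leibler divergence between centered real or circular complex Gaussians with covariances $A$ and $B$ is at most $C_M[A-B]_B^2$.

### A.1 Preliminary Lemmas

Let $\beta(s)=s-\lfloor s\rfloor-\frac12$, $\mathcal B(s)=\operatorname{diag}\{\beta(s-\delta_i)\}$ and $U=\operatorname{diag}(e^{2\pi\mathrm i\delta_i})$. The Fourier series of the first two Bernoulli polynomials give
$$\mathcal N(A)=\int_0^1\mathcal B(s)A\mathcal B(s)\,ds=\sum_{k\ne0}\frac{U^kAU^{-k}}{(2\pi k)^2}.\tag{A.1}$$

**Lemma A.1.** *On an enlarged probability space there are independent Brownian motions $X^\circ$ and $E^\circ$, with covariances $\Sigma$ and $N$, such that for every $g$ as in Section 2.2,*
$$Z(g)=\int g\,dX^\circ+\int\dot g\,dE^\circ+\Delta(g),\qquad \operatorname{cov}\Delta(g)\preceq C\Big(\|\dot g\|^2\Sigma+\sum_n o_n^2\,N\Big),$$
*where $o_n$ is the essential oscillation of $\dot g$ on $[n-1,n+2]$.*

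*Proof.* The midpoint of asset $i$'s day containing $s$ is $t_i(s)=s-\beta(s-\delta_i)$, so $Z(g)_i=\int g(t_i(s))\,dX_i(s)$. Let a bar denote averaging over $[s-\frac12,s+\frac12]$. Integration by parts gives, for almost every $s$,
$$g(t_i(s))=\bar g(s)-\bar{\dot g}(s)\beta(s-\delta_i)+\int_{-1/2}^{1/2}\dot g(s+v)\beta(s+v+\tfrac12-\delta_i)\,dv.$$
Fix $w$ and put $F(s)=\Sigma^{1/2}\mathcal B(s)w$. This function has period one and mean zero, and $\int_0^1|F|^2=w'Nw$. The integrand of $w'Z(g)$ against the standard Brownian motion $\Sigma^{-1/2}X$ is
$$\bar g(s)\Sigma^{1/2}w-\bar{\dot g}(s)F(s)+\int_{-1/2}^{1/2}\dot g(s+v)F(s+v+\tfrac12)\,dv.$$
Let $g_{[n]}$ and $\dot g_{[n]}$ be averages over $[n,n+1]$. On that interval, $|\bar g-g_{[n]}|\le\int_{n-1}^{n+2}|\dot g|$ and $|\bar{\dot g}-\dot g_{[n]}|\le o_n$. The last integral has norm at most $o_n(w'Nw)^{1/2}$, because $F$ has mean zero. Up to an error of the stated size, therefore,
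$$Z(g)=\sum_n g_{[n]}x_n+\sum_n\dot g_{[n]}\epsilon_n,\qquad x_n=\int_n^{n+1}dX,\quad \epsilon_n=-\int_n^{n+1}\mathcal B\,dX.$$
Since $\int_0^1\mathcal B=0$, all the $x_n$ and $\epsilon_n$ are independent, with covariances $\Sigma$ and $N$. Interpolate their partial sums by independent Brownian bridges to obtain $X^\circ$ and $E^\circ$. Replacing the sums by integrals adds an error with covariance at most $\|\dot g\|^2\Sigma+\sum o_n^2N$. ∎

The vector $Z(g)$ depends only on increments of $X$ within distance $1/2$ of the support of $g$. Hence different blocks, and the data used in the three steps, are independent.

For $g=\varphi_{n,d}$ we have $\|g\|^2=2d/3$, $\|\dot g\|^2=2/d$ and $\sum o_n^2\le C/d^2$. Thus
$$(1-Cd^{-1/2})(\Sigma+3N/d^2)\preceq E\,S_d\preceq(1+Cd^{-1/2})(\Sigma+3N/d^2).\tag{A.2}$$
Next let $g$ be a unit-norm combination of the sines in Step 2, with $\lambda_J\le1$. Then $\|\dot g\|\le\lambda_J$ and $\sup|\dot g|^2\le\lambda_J^3$. The second derivative has norm at most $\lambda_J^2$ on $(t_0,t_0+L)$. So $\sum o_n^2\le C\lambda_J^3$, and
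$$\operatorname{cov}\Delta(g)\preceq C\lambda_J(\Sigma+\lambda_J^2N).\tag{A.3}$$

**Lemma A.2.** *There are absolute $K,d_0$ such that, if $d_*\ge d_0$, then with probability at least $1-e^{-6p}$,*
$$S_{d_*}(\mathcal I)\asymp\Sigma+\Gamma/d_*^2,\qquad S_{d_0}(\mathcal I)\asymp\Gamma,\qquad \tilde h_i\asymp\min(h_i,d_*)\ \text{ for all } i.$$

*Proof.* Each matrix averages at least $\lfloor Kp/8\rfloor$ independent, identically distributed Gaussian outer products. Apply (F1) and (A.2) with $K$ and $d_0$ large. The min-max principle then gives $\tilde h_i^2\asymp h_i^2/(1+h_i^2/d_*^2)$. ∎

For the lower bounds, let $n\in\{T+1,T+2\}$ be odd and $\nu_j=2\pi j/n$ for $0\le j<n/2$. Define
$$\mathcal N_j(A)=\sum_{k\ne0}\frac{\nu_j^2}{(\nu_j+2\pi k)^2}U^kAU^{-k},\qquad f_j(A)=A+\mathcal N_j(A).$$
Comparing coefficients with (A.1) gives, for $A\succeq0$,
$$\frac{\nu_j^2}{(1+\nu_j)^2}\mathcal N(A)\preceq\mathcal N_j(A)\preceq4\nu_j^2\mathcal N(A),\qquad f_j(\Sigma)\asymp\Sigma+\nu_j^2\Gamma.\tag{A.4}$$

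**Lemma A.3.** *(i) The data are a fixed function of independent centered Gaussian vectors $z_j$, $0\le j<n/2$, with covariances $f_j(\Sigma)$. Here $z_0$ is real and the others are circular complex.*

*(ii) $\mathcal N(\Gamma)\preceq C\Gamma$.*

*(iii) For real vectors $a$ and $\vartheta$,*
$$[\mathcal N_j(a\vartheta')]^2_{f_j(\Sigma)}\le C\,(a'\Gamma^{-1}a)\operatorname{tr}\{\Gamma^{-1}\mathcal N(\vartheta\vartheta')\}.$$

*Proof.* (i) Regard the increments of $X$ on $[0,n]$ as lying on a circle. Each asset then has $n$ daily returns, of which the first $T$ are the data. They are determined by their discrete Fourier transforms $\int_0^ne^{-\mathrm i\nu_jt_i(s)}dX_i(s)$. For $0<\nu<\pi$,
$$e^{\mathrm i\nu\beta(s)}=\sum_{k\in\mathbb Z}\frac{2\sin(\nu/2)}{\nu+2\pi k}e^{-2\pi\mathrm iks}\quad\text{in }L^2.$$
So for $j\ge1$ the vector of transforms is a nonzero multiple of
$$z_j=\sum_{k\in\mathbb Z}\frac{\nu_j}{\nu_j+2\pi k}\,U^k\,\frac1{\sqrt n}\int_0^ne^{-\mathrm i(\nu_j+2\pi k)s}dX(s).$$
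The frequencies $|\nu_j+2\pi k|$ are distinct nonzero multiples of $2\pi/n$. The normalized integrals are therefore independent circular Gaussians with covariance $\Sigma$, independent of $z_0=n^{-1/2}\{X(n)-X(0)\}$.

(ii) For every integer $l$, we have $\sum_{k\ne0,l}k^{-2}(l-k)^{-2}\le C/(1+l^2)$, since $|k|$ or $|l-k|$ is at least $|l|/2$. By (A.1), $\mathcal N(N)\preceq C\Gamma$.

(iii) The case $j=0$ is trivial. Otherwise write $\Gamma^{-1/2}\mathcal N_j(a\vartheta')\Gamma^{-1/2}=A_aA_\vartheta^*$, where $A_v$ has columns $\nu_j(\nu_j+2\pi k)^{-1}\Gamma^{-1/2}U^kv$, $k\ne0$. Since $aa'\preceq(a'\Gamma^{-1}a)\Gamma$, part (ii) and (A.4) give
$$\|A_a\|^2\le C\nu_j^2\,a'\Gamma^{-1}a,\qquad \|A_\vartheta\|_F^2\le4\nu_j^2\operatorname{tr}\{\Gamma^{-1}\mathcal N(\vartheta\vartheta')\}.$$
Finally use $\|A_aA_\vartheta^*\|_F\le\|A_a\|\|A_\vartheta\|_F$ and $f_j(\Sigma)\succeq c\nu_j^2\Gamma$. ∎

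For $x,\kappa\ge0$ and $\ell>1$, let $R(x;\kappa,\ell)$ be the unique positive root of
$$\kappa R+\int_0^\ell\frac{R\,ds}{1+R+\pi^2x^2s^2}=1.\tag{A.5}$$

**Lemma A.4.** *(i) Let $\xi_j$ be independent standard normal vectors in $\mathbb R^q$, with $q/p\to1$ and $J/p\to\ell$. If $\max_{j\le J}|\omega_j-(1+\pi^2x^2j^2/p^2)^{-1}|\to0$, then in probability*
$$\operatorname{tr}\Big(\kappa qI+\sum_{j\le J}\omega_j\xi_j\xi_j'\Big)^{-1}\to R(x;\kappa,\ell).$$

*(ii) As $\kappa\to0$ and $\ell\to\infty$, $\{1+R(x;\kappa,\ell)\}^{-1}\to\psi(x)$ uniformly in $x\ge0$.*

*(iii) Suppose $A,B\succeq0$ satisfy $\big||A^{1/2}w|-|B^{1/2}w|\big|\le o(1)(|w|+|A^{1/2}w|)$ uniformly in $w$. Then $\|\psi(A^{1/2})-\psi(B^{1/2})\|\to0$.*

*Proof.* (i) We use the theorem of Marchenko and Pastur (1967); see also Silverstein and Bai (1995). If $\kappa>0$ and the empirical law of bounded nonnegative weights converges to $F$, the trace converges to the positive root of $\kappa R+\ell\int\omega R(1+\omega R)^{-1}dF(\omega)=1$. Here this is (A.5). By (F1), the smallest eigenvalue of $q^{-1}\sum\omega_j\xi_j\xi_j'$ stays away from zero with probability tending to one. The case $\kappa=0$ follows by continuity.

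(ii) For $x>0$, the left side of (A.5) increases in $R$ and tends to $R/(2x\sqrt{1+R})$. This equals one when $\sqrt{1+R}=x+\sqrt{1+x^2}$. For $x=0$, $R\le1/(\ell-1)$. Convergence is uniform because the functions are nonnegative and decreasing, and $\psi$ is continuous and vanishes at infinity.

(iii) For fixed $t\ne0$, $I+B/t^2$ lies between $\{1\pm o(1)\}(I+A/t^2)$. Invert, integrate against $\mathrm{sc}(dt)$, and use dominated convergence. ∎

Below we change coordinates so that $\Sigma=I$. Return vectors and $\mu$ are multiplied by $\Sigma^{-1/2}$, portfolios by $\Sigma^{1/2}$, and the maps $\mathcal N,\mathcal N_j$ are conjugated accordingly. This preserves $\mathcal E$, (2.3), (A.2)–(A.4), and the conclusions of the lemmas. After rescaling, $\mu=u$ and $\Gamma=H^2$.

### A.2 Proof of Theorem 3.1(i)

Fix $m$. Condition on an arbitrary sequence of pilots on $\mathcal I_1$ satisfying the conclusions of Lemma A.2, and take $\Sigma=I$.

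*The short-horizon space.* Since $\min(1,\gamma h_i)\le p\rho(\Sigma)/i$ and $\tilde h_i\le Ch_i$, we have $r/p\to0$ and $\gamma\tilde h_{r+1}\to0$. For $w\in\mathcal F$,
$$w'\Gamma w\le C\tilde h_{r+1}^2(|w|^2+w'\Gamma w/d_*^2),$$
and $d_*\ge c/(m\gamma)$. Hence the orthogonal projection $\Pi$ onto $\mathcal F$ satisfies
$$\gamma\|H\Pi\|\to0.\tag{A.6}$$
Let $\bar H=\{(I-\Pi)\Gamma(I-\Pi)\}^{1/2}$ and $u_0=\Pi u$. For $x$ in the grid, let $u_x\in\mathcal F^\perp$ be the spectral component of $u$ for $\gamma\bar H$ in $(x-1/m,x]$. By (A.6) and Lemma A.4(iii), and since $\psi$ is decreasing and 2-Lipschitz,
$$\mathcal E^*(\Sigma)\le|u_0|^2+\sum_x\psi(x)|u_x|^2+2/m+\psi(m)+o(1).\tag{A.7}$$
The $u_x$ are mutually orthogonal for both $I$ and $\Gamma$, hence for $N$. Also $\gamma^2u_x'Nu_x\le x^2|u_x|^2$.

*The hedges.* Identify $\mathcal F$ with $\mathbb R^{p-r}$. Let $\Xi$ have columns $\Pi Z(g_j)$, let $\zeta_x=(u_x'Z(g_j))_{j\le J}$, and let $D_x=\operatorname{diag}\{(1+x^2\lambda_j^2/\gamma^2)^{-1}\}$. The minimizer of $w'Q_xw$ over $v+\mathcal F$ is linear in $v$ and vanishes for $v\in\mathcal F$. So $\mathcal V$ contains
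$$u_x-\theta_x,\qquad \theta_x=(\Xi D_x\Xi')^{-1}\Xi D_x\zeta_x.$$
Let $\Xi^\circ$ have columns $\Pi\int g_j\,dX^\circ$, and let $\zeta_x^\circ$ have entries $u_x'(\int g_j\,dX^\circ+\int\dot g_j\,dE^\circ)$. The $g_j$ are orthonormal, and the $\dot g_j$ are orthogonal with norms $\lambda_j$. Thus $\Xi^\circ$ has independent standard normal entries, $\Xi^\circ$ and the $\zeta_x^\circ$ are mutually independent, and
$$\operatorname{cov}\zeta_x^\circ\preceq|u_x|^2D_x^{-1}.$$

Since $\lambda_J\le Cm\gamma$, (A.3) and (A.6) show that $w'(\Xi-\Xi^\circ)v$ has variance $o(1)$, uniformly over unit vectors. By (F2), $\|\Xi-\Xi^\circ\|=o_P(\sqrt p)$. Also (A.3) gives $E|\zeta_x-\zeta_x^\circ|^2=o(p)$. For fixed $m$, the matrices $D_x$ and $D_x^{-1}$ are bounded, $|\zeta_x^\circ|=O_P(\sqrt p)$, and all singular values of $\Xi^\circ$ are of order $\sqrt p$ by (F1). Therefore $\theta_x=\theta_x^\circ+o_P(1)$, where $\theta_x^\circ$ is computed from $\Xi^\circ$ and $\zeta_x^\circ$.

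Given $\Xi^\circ$, the $\theta_x^\circ$ are independent centered Gaussians with covariances at most $|u_x|^2(\Xi^\circ D_x\Xi^{\circ\prime})^{-1}$. These matrices have norm $O_P(1/p)$. By Chebyshev's inequality and Lemma A.4(i), for distinct grid points $x$ and $\tilde x$,
$$u_0'\theta_x=o_P(1),\qquad \theta_x'\theta_{\tilde x}=o_P(1),\qquad |\theta_x|^2\le R_x|u_x|^2+o_P(1),$$
where $R_x=R(x/(1-2/m);0,m)$.

*A good portfolio in $\mathcal V$.* We have $w_0=(\Xi\Xi'/J)^{-1}u_0$, so $|w_0-u_0|\le Cm^{-1/2}+o_P(1)$ by (F1). Set
$$w^\circ=w_0+\sum_x\frac{u_x-\theta_x}{1+R_x},\qquad e_m=|u_0|^2+\sum_x\frac{|u_x|^2}{1+R_x}.$$
Then $u'w^\circ\ge e_m-Cm^{-1/2}-o_P(1)$ and $|w^\circ|^2\le e_m+Cm^{-1/2}+o_P(1)$. By (A.6), $\gamma|Hw^\circ|\le m+o_P(1)$. With $d$ from Step 3 and $A=I+3N/d^2$, it follows that
$$\frac{(u'w^\circ)^2}{w^{\circ\prime}Aw^\circ}\ge2u'w^\circ-w^{\circ\prime}Aw^\circ\ge e_m-Cm^{-1/2}-o_P(1).$$

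*The final step.* The space $\mathcal V$ has dimension at most $1+rm^2=o(p)$. It is independent of $S_d(\mathcal I_3)$, which averages of order $p/m^3$ blocks. By (F1) and (A.2), $w'S_d(\mathcal I_3)w=\{1+o_P(1)\}w'Aw$ uniformly on $\mathcal V$. Since $A\succeq I$,
$$\mathcal E(\widehat w_m;\Sigma)\ge e_m-Cm^{-1/2}-o_P(1).$$
By (A.7) and Lemma A.4(ii), there are universal numbers $\varepsilon_m\to0$ such that
$$P\{\mathcal E(\widehat w_m;\Sigma)<\mathcal E^*(\Sigma)-\varepsilon_m\}\to0.\tag{A.8}$$

*Choice of $m$.* Put $\bar\rho=\rho(\Sigma)+1/p$. Statement (A.8) holds along every sequence with $\bar\rho\to0$. So there are universal $\eta_m>0$ such that its probability is at most $1/m$ whenever $\bar\rho\le\eta_m$.

Compute $\widehat\rho=T^{-1}\sum\tilde h_i+1/p$ from the pilot on $[0,T]$. By Lemma A.2, it is within an absolute factor $C_1>1$ of $\bar\rho$ with probability tending to one. Decrease the $\eta_m$ so that $\eta_{m+1}\le\eta_m/C_1^2$. Let $\widehat m$ be the largest $m$ with $C_1\widehat\rho\le\eta_m$, or $4$ if there is none.

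The deterministic number $m_*=\max\{m:\bar\rho\le\eta_m\}$ tends to infinity, and $\widehat m\in\{m_*-1,m_*\}$ with probability tending to one. A union bound over these two values finishes the proof. ∎

### A.3 Proof of Theorem 3.1(ii)

Take $\Sigma=I$ and $p$ large. The numbers $m$, $\kappa$ and $\ell$ will depend only on $\varepsilon$. Constants $c_\varepsilon,C_\varepsilon$ may depend on them.

*The prior.* For $0\le l\le m^2$, let $x_l=l/m$. Let $u_l$ be the spectral component of $u$ for $\gamma H$ in $[x_l,x_{l+1})$, the last interval being $[m,\infty)$. Choose $m$ so that
$$\sum_{l\ge0}\psi(x_l)|u_l|^2\le\mathcal E^*(\Sigma)+\varepsilon/4.\tag{A.9}$$
Drop the indices with $u_l=0$ and put $a_l=u_l/|u_l|$. From now on, sums over $l$ have $l\ge1$. For these indices,
$$a_l'\Gamma^{-1}a_l\le m^2\gamma^2,\qquad N\succeq\sum_l(x_l^2/\gamma^2-1)a_la_l'.\tag{A.10}$$

Let $\mathcal F$ be the intersection of $u^\perp$ with the span of the eigenvectors of $H$ for which $\gamma h_i\le\sqrt{\rho(\Sigma)}$. Its dimension $q$ satisfies $q/p\to1$, and it is orthogonal to every $u_l$, including $u_0$. Let $\Pi$ be the projection onto it. Draw independent $\theta_l$, centered Gaussian with covariance $\Pi/(\kappa q)$, and set
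$$\Theta=\sum_la_l\theta_l',\qquad \Sigma_\theta=(I+\Theta)(I+\Theta)'.$$
Then $\Theta^2=0$ and $\Theta u=0$. So $(I+\Theta)^{-1}=I-\Theta$ and $u'\Sigma_\theta^{-1}u=1$.

The event $\mathcal T=\{\max_l|\theta_l|^2\le2/\kappa\}$ has probability tending to one. Let $\mathcal C_p=\{\Sigma_\theta:\theta\in\mathcal T\}$. Its members lie between $M^{-1}I$ and $MI$ with $M=(1+m\sqrt{2/\kappa})^2$.

*The value $\mathcal E^*$ is preserved.* On $\mathcal T$, (A.10) gives $|\Theta'w|\le C_\varepsilon\gamma|Hw|$. Hence $\pm(\Sigma_\theta-I)\preceq C_\varepsilon\gamma\Gamma$. By Lemma A.3(ii), $\Gamma_\theta=\Sigma_\theta+\mathcal N(\Sigma_\theta)$ lies between $(1\pm C_\varepsilon\gamma)\Gamma$. Since $\Theta'w\in\mathcal F$, we also have $\gamma|H\Theta'w|\le C_\varepsilon\sqrt{\rho(\Sigma)}\,|w|$. So Lemma A.4(iii) applies, uniformly on $\mathcal T$, to
$$A=\gamma^2\Gamma,\qquad B=\gamma^2(I-\Theta)\Gamma_\theta(I-\Theta)'.$$
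By (2.3), $\mathcal E^*(\Sigma_\theta)=u'\psi(B^{1/2})u=\mathcal E^*(\Sigma)+o(1)$.

*Freezing the noise.* By Lemma A.3(i), we may give the rule the vectors $z_j$. Let $\bar\Sigma=E\Sigma_\theta=I+\kappa^{-1}\sum_la_la_l'$. Consider two joint laws of $\theta$ and $(z_j)$.

- Under $\mathbb P$, the prior is conditioned on $\mathcal T$, and $z_j$ has its true covariance $\Sigma_\theta+\mathcal N_j(\Sigma_\theta)$.
- Under $\mathbb Q$, the prior is unconditioned, and $z_j$ has covariance $\Sigma_\theta+\mathcal N_j(\bar\Sigma)$.

On $\mathcal T$, both covariances are within a factor $M$ of $f_j(I)$. Moreover,
$$\Sigma_\theta-\bar\Sigma=\sum_l(a_l\theta_l'+\theta_la_l')+\sum_{l,k}(\theta_l'\theta_k-\kappa^{-1}1_{\{l=k\}})a_la_k'.$$
Each of these boundedly many terms has the form $a_l\vartheta'$ or $\vartheta a_l'$, with $E\vartheta\vartheta'\preceq(C_\varepsilon/p)I$. For such $\vartheta$,
$$E\operatorname{tr}\{\Gamma^{-1}\mathcal N(\vartheta\vartheta')\}\le(C_\varepsilon/p)\operatorname{tr}(\Gamma^{-1}N)\le C_\varepsilon.$$
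The chain rule, (F4), Lemma A.3(iii) and (A.10) now give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le o(1)+C_\varepsilon T\gamma^2=o(p).\tag{A.11}$$
This divergence need not vanish. We compensate by proving an exponential bound under $\mathbb Q$.

*Reduction to regression.* Put $v_{lj}=1+\nu_j^2(1+\nu_j)^{-2}(x_l^2/\gamma^2-1)$. Suppose that one observes standard Gaussian vectors $\xi_j$ on $\mathcal F$ and
$$\zeta_{lj}=\theta_l'\xi_j+\sqrt{v_{lj}}\,\epsilon_{lj},$$
where the $\epsilon_{lj}$ are standard Gaussian. All $\xi_j$ and $\epsilon_{lj}$ are independent, and they are circular complex for $j\ge1$.

Given $\theta$, the vector $\xi_j+\sum_la_l\zeta_{lj}$ has covariance $\Sigma_\theta-(I-\Pi)+\sum_lv_{lj}a_la_l'$. This falls short of the covariance under $\mathbb Q$ by
$$(I-\Pi)+\mathcal N_j(\bar\Sigma)-\sum_lv_{lj}a_la_l'.$$
The shortfall does not depend on $\theta$. It is positive semidefinite by $\bar\Sigma\succeq I$, (A.4) and (A.10). Adding independent noise therefore reproduces $\mathbb Q$, and it suffices to bound randomized rules in the regression experiment.

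Separate real and imaginary parts and order the resulting $n$ real observations by frequency. Write $\xi_i$ for the standard normal regressors and $\omega_{li}$ for the reciprocal error variances. The posterior laws of the $\theta_l$ are independent Gaussians with covariances
$$W_l=\Big(\kappa qI+\sum_{i\le n}\omega_{li}\xi_i\xi_i'\Big)^{-1}\quad\text{on }\mathcal F.$$

*The posterior spread.* For $i\le\ell p$, the weights satisfy the hypothesis of Lemma A.4(i) with $x=x_l$. For $i>\ell p$, they are at most $Cm^2p^2/i^2$.

Choose $\kappa$ small and then $\ell$ large, so that two conditions hold. First, by Lemma A.4(ii), $R_l=R(x_l;2\kappa,\ell)$ satisfies
$$(1+R_l)^{-1}\le\psi(x_l)+\varepsilon/4.\tag{A.12}$$
Second, by (F1), with probability at least $1-e^{-q/2}$,
$$\Big\|\sum_{i>\ell p}\omega_{li}\xi_i\xi_i'\Big\|\le Cm^2p/\ell\le\kappa q.$$
On that event,
$$\operatorname{tr}W_l\ge\operatorname{tr}\Big(2\kappa qI+\sum_{i\le\ell p}\omega_{li}\xi_i\xi_i'\Big)^{-1}.$$
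The right side is bounded, so its mean tends to $R_l$ by Lemma A.4(i). By eigenvalue interlacing, changing one $\xi_i$ changes it by at most $1/(2\kappa q)$. Put $t=\varepsilon/16$. The bounded differences inequality shows that $\operatorname{tr}W_l\ge R_l-t$ for all $l$, with probability at least $1-e^{-c_\varepsilon p}$.

Condition on such data and on the rule's randomization. Its output $w$ is then fixed. Put $\alpha_l=a_l'w$, including $\alpha_0=a_0'w$, with $\alpha_0=0$ if $u_0=0$. Then
$$u'w=|u_0|\alpha_0+\sum_l|u_l|\alpha_l,\qquad w'\Sigma_\theta w\ge\alpha_0^2+\sum_l\alpha_l^2+\Big|\Pi w+\sum_l\alpha_l\theta_l\Big|^2.$$
The last vector has posterior covariance $\sum_l\alpha_l^2W_l$, and $\|W_l\|\le1/(\kappa q)$. By (F3), its squared norm is at least $\sum_l\alpha_l^2(R_l-2t)$, except with probability $e^{-t^2\kappa^2q/4}$. Outside that event, the Cauchy–Schwarz inequality, (A.9) and (A.12) give
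$$\mathcal E(w;\Sigma_\theta)\le|u_0|^2+\sum_l\frac{|u_l|^2}{1+R_l-2t}\le\frac{\mathcal E^*(\Sigma)+\varepsilon/2}{1-2t}\le\mathcal E^*(\Sigma)+\varepsilon.$$

*Return to the true model.* For every rule, the event $\mathcal A=\{\mathcal E(\widehat w;\Sigma_\theta)>\mathcal E^*(\Sigma)+\varepsilon\}$ thus has $\mathbb Q(\mathcal A)\le e^{-c_\varepsilon p}$. The data processing inequality and (A.11) yield
$$\mathbb P(\mathcal A)\le\frac{\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\log2}{c_\varepsilon p}\to0,\tag{A.13}$$
uniformly over rules. The infimum over $\mathcal C_p$ is at most this prior average. ∎

### A.4 Proof of Theorem 3.2

*Upper bound.* Compute the pilot on $[0,\lfloor T/2\rfloor]$. If $d_*<d_0$, then $\rho(\Sigma)\ge c$ and $\widehat\Omega=0$ suffices. Otherwise condition on a pilot satisfying Lemma A.2. Put $d_i=\min(\lceil\tilde h_i\rceil,d_*)$, so that $d_i\asymp\tilde h_i\asymp\min(h_i,d_*)$.

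Let $\tilde\varphi_{n,d}=\min(1,3\varphi_{n,3d})$. Let $\widehat S_d$ be the symmetrized average of $d^{-1}Z(\varphi_{n,d})Z(\tilde\varphi_{n,d})'$ over the blocks of the remaining sample. The function $\tilde\varphi_{n,d}$ equals one within distance one of the support of $\varphi_{n,d}$, and $\varphi_{n,d}$ sums to $d$ over any translate of $\mathbb Z$. Hence $E\widehat S_d=\Sigma$ exactly.

By Lemma A.1, both filtered vectors have covariance at most $Cd(\Sigma+N/d^2)$. Also $v_i'(\Sigma+N/d^2)v_i\le C$ for $d\ge d_i$. So the entries
$$\widehat A_{ik}=v_i'\widehat S_{\max(d_i,d_k)}v_k+1_{\{i=k\}}\tilde h_i^2/d_*^2$$
have variances at most $C(d_i+d_k)/T$. Their mean is $A=V'(\Sigma+S_{d_0}/d_*^2)V$, and $A\succeq c_0I$ for an absolute $c_0$. Summing the variances gives $E\|\widehat A-A\|_F^2\le Cp\rho(\Sigma)$.

Let $\widehat A_+$ be the Frobenius projection of $\widehat A$ onto $\{B:B\succeq c_0I\}$, and set $\widehat\Omega=V\widehat A_+^{-1}V'$. Since $\|\Sigma^{1/2}V\|\le C$,
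$$\|\Sigma^{1/2}(\widehat\Omega-VA^{-1}V')\Sigma^{1/2}\|_F\le C\|\widehat A-A\|_F.$$
We have $VA^{-1}V'=(\Sigma+S_{d_0}/d_*^2)^{-1}$. Therefore the $i$th eigenvalue of $I-\Sigma^{1/2}VA^{-1}V'\Sigma^{1/2}$ lies in $[0,\min(1,C\gamma^2h_i^2)]$. The squares of these eigenvalues sum to at most $Cp\rho(\Sigma)$. Markov's inequality gives the claim.

*Lower bound.* We use Assouad's method, in coordinates with $\Sigma=I$ and $H=\operatorname{diag}(h_i)$. Let $e_k$ be the coordinate vectors. The numbers $\operatorname{tr}\{\Gamma^{-1}\mathcal N(e_ke_k')\}$ are nonnegative and sum to at most $p$. So at least $p/4$ indices $k\ge\lceil p/2\rceil$ have value at most $4$. Consider the pairs $(i,k)$ with such a $k$ and $i\le\lceil p/2\rceil$.

Put $\phi_i=\min(1,\gamma h_i)$. For uniform random signs $\sigma$, let $D_\sigma$ have entries $\sigma_{ik}\sqrt{\phi_i/p}$ on these pairs and zero elsewhere. Set $\Sigma_\sigma=I+\kappa(D_\sigma+D_\sigma')$. By (F2), for a small absolute $\kappa$, the event $\mathcal T=\{I/2\preceq\Sigma_\sigma\preceq2I\}$ has probability at least $0.99$.

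Take two sign arrays in $\mathcal T$ that differ only at $(i,k)$. By (F4), (A.4) and Lemma A.3, the divergence between their laws is at most
$$\frac{C\kappa^2\phi_i}p\sum_{j<n/2}\Big(\frac1{1+\nu_j^2h_i^2}+\frac1{h_i^2}\Big)\le\frac{C\kappa^2\phi_i}p\Big(1+\frac T{h_i}\Big)\le C\kappa^2.$$
Decrease $\kappa$ so that their total variation distance is at most $0.1$. Both $\sigma$ and its neighbor lie in $\mathcal T$ with probability at least $0.98$. So every estimator of $\sigma_{ik}$ errs, with $\sigma\in\mathcal T$, with probability at least $0.98\cdot0.9/2>0.4$.

Give pair $(i,k)$ the weight $\phi_i/p$; the total weight is at least $p\rho(\Sigma)/8$. It follows that, for some $\sigma\in\mathcal T$, the errors carry at least a fifth of the total weight with probability at least $0.2$.

Given $\widetilde\Omega$, project it onto $\{B:I/2\preceq B\preceq2I\}$ and invert to obtain $\widetilde\Sigma$. On $\mathcal T$, $\|\widetilde\Sigma-\Sigma_\sigma\|_F^2\le Cp\,\mathcal L(\widetilde\Omega,\Sigma_\sigma)$. Estimate $\sigma$ by the signs of the entries of $\widetilde\Sigma-I$. Each error contributes at least $\kappa^2\phi_i/p$ to the left side, which proves the bound. ∎

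### A.5 Proof of Corollary 3.1

Part (i) follows from Theorem 3.1(i), because (3.2) gives $\mathcal E^*(\Sigma)\ge\psi(\sqrt{2C_0}\,p^{3/2}/T)$.

For (ii), let $\tilde b$ be $b$ with the signs in the second market reversed. Then $\tilde b\perp b$, $|\tilde b|^2=|b|^2=p$, and
$$N=\frac1{12}\Sigma+\frac{\delta(1-\delta)}4(\tilde b\tilde b'-bb').$$
So $a=\tilde b/\sqrt p$ is an eigenvector of $H$, with $h_1^2=13/12+p\delta(1-\delta)/4$. All other $h_i^2$ are at most $13/12$. Also,
$$(a'u)^2=\frac{p(\bar b_1-\bar b_2)^2/4}{p-(\mathbf 1'b)^2/(1+p)}\to\chi.$$
This gives the limit of $\mathcal E^*(\Sigma)$.

The argument of Section A.3 is unchanged if $\mathcal F$ is intersected with $b^\perp$. Only $a$ can lie outside the first spectral interval. In the original coordinates, therefore,
$$\Sigma_\theta=bb'+(I+a\theta')(I+a\theta')',$$
where $\theta=0$ if $a$ lies inside that interval. The entries of $a$ are $O(p^{-1/2})$. With prior probability tending to one, those of $\theta$ are $O(\sqrt{(\log p)/p})$. Restricting the prior to this event preserves (A.13) and gives the stated bounds on $\Sigma_u$.

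Finally, (2.2) gives $\Sigma^{(d)}=\Sigma+\frac\delta{2d}(\tilde b\tilde b'-bb')$. Put $\phi=\{1+\delta p/(2d)\}^{-1}$. The component of $u$ along $b$ tends to zero, so for $\chi<1$,
$$\mathcal E\big((\Sigma^{(d)})^{-1}\mathbf 1;\Sigma\big)=\frac{(1-\chi+\chi\phi)^2}{1-\chi+\chi\phi^2}+o(1).$$
This tends to one if and only if $d/p\to\infty$, as claimed in Section 3. ∎
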